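# Horizon-Free Cumulative Constraints for Probabilistic Safety in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how well cumulative constraints can replace the requirement that a memoryless policy keep its whole trajectory safe with probability $1-\delta$. Chen, Subramanian and Paternain bound the gap between the two settings through a comparison that loses a factor $T+1$ in $\delta$, where $T$ is the horizon. We remove the dependence on the horizon. In every Markov decision process, one suitably chosen cumulative constraint guarantees safety and loses only an absolute constant factor. With $m$ constraints the factor is $1+O(m^{-1/3}\log^{4/3}(m+1))$, and it cannot be below $1+1/(5m)$. Neither the state space nor the policy class is enlarged. The proof rests on a derandomization theorem: a bounded number of randomized decisions preserves the return of any policy and almost preserves its risk. Our constraints are built from a near-optimal policy. We show that they cannot be found efficiently in general, since the best factor attainable in polynomial time is exactly $\lfloor T/2\rfloor+1$ unless P = NP.

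## I. Introduction

Reinforcement learning (RL) for physical systems has to account for safety as well as reward. The usual model is the constrained Markov decision process (CMDP) [2], which bounds expected cumulative costs. When a single violation is already a failure, the natural requirement is instead a bound on the probability of ever leaving a safe set.

Chen, Subramanian and Paternain [1] compare these two settings for policies that depend on the current state. Their cumulative cost is the number of unsafe steps. It guarantees safety by Boole's inequality [3], [4] and remains in use [5]. It overestimates the failure probability by a factor of at most $T+1$, and Theorem 1 of [1] converts this factor into a bound on the difference of the optimal values.

Two ways of reducing this loss are known. The first counts entries into the unsafe set rather than unsafe steps. This is a case of Hunter's inequality [6], proposed for motion planning in [7], and its worst-case factor is still linear in $T$. The second augments the state with a record of past violations or costs [8]–[10]. Augmentation makes the constraint cumulative, but it requires policies with memory and changes the optimal value (Section V). For the policy class of [1], we know of no general guarantee sublinear in $T$.

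After formulating the problem in Section II, we show in Section III that the factor $T+1$ can be replaced by an absolute constant, which tends to one as the number of constraints grows (Theorem 1). We also derive the resulting bounds on the optimal values. Section IV proves the derandomization result behind them (Theorem 2). Section V gives a lower bound on the factor and determines exactly what is achievable in polynomial time. Section VI concludes, and the technical lemmas are in the Appendix.

## II. Problem Formulation

We consider a Markov decision process (MDP) with standard Borel state and action spaces, a bounded measurable reward $r$, a horizon $T\ge1$, and a measurable safe set $\mathcal S_{\rm safe}$. A *policy* $\pi$ is a sequence of stochastic kernels $\pi_t(\cdot\mid s)$, $t=0,\dots,T$. This is the universal parametrization of [1], with time counted as part of the state. Over a finite horizon, that convention provides the zero duality gap on which [1] relies.

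Let $G_t$ be the indicator that $S_0,\dots,S_t$ are all safe. The *value* and the *risk* of a policy are
$$V(\pi)=\mathbb E_\pi\Big[\sum_{t=0}^T r(S_t,A_t)\Big],\qquad p(\pi)=\mathbb P_\pi(G_T=0).$$
With $\sup\emptyset=-\infty$, the probabilistic-constrained problem is
$$P^\star(\delta)=\sup\{V(\pi):p(\pi)\le\delta\}.\tag{1}$$

A *cumulative cost* is a functional $C(\pi)=\mathbb E_\pi[\sum_t c_t(S_t,A_t)]$ with bounded measurable $c_t$. This includes constants. It also includes costs that depend on $S_{t+1}$, after averaging over the transition. We are interested in costs that guarantee safety.

**Definition 1.** A *safe surrogate of size $m$* is a list of cumulative costs $C_1,\dots,C_m$ such that $p(\pi)\le\max_l C_l(\pi)$ for every policy $\pi$.

Each safe surrogate defines the CMDP
$$\sup\{V(\pi):C_l(\pi)\le\delta,\ l=1,\dots,m\},\tag{2}$$
all of whose feasible policies are feasible for (1). Let $\tilde P^\star_m(\delta)$ be the supremum of the value of (2) over safe surrogates of size $m$. The next section compares it with $P^\star(\delta)$.

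## III. Properties of Safe Cumulative Constraints

Let $\hat C(\pi)$ be the expected number of unsafe steps, and let $\hat P^\star(\delta)$ be the value of (2) for this cost. Following the normalization of [1], we say that a single cost $C$, for which (2) has finite value $W$, has *multiplier* $\lambda\ge0$ if
$$V(\pi)\le W+\frac{\lambda}{T+1}\big(C(\pi)-\delta\big)\quad\text{for all }\pi.\tag{3}$$
The known comparison follows from $p\le\hat C\le(T+1)p$.

**Proposition 1** ([1], Lemma 2 and Theorem 1). *It holds that*
$$P^\star\big(\delta/(T+1)\big)\le\hat P^\star(\delta)\le P^\star(\delta).\tag{4}$$
*If $\hat C$ has multiplier $\hat\lambda^\star$, then*
$$P^\star(\delta)\le\hat P^\star(\delta)+\hat\lambda^\star\delta\frac{T}{T+1}.\tag{5}$$

For the cost $\hat C$ these bounds are essentially attained. Suppose the agent can either stay in a safe state with reward zero or move to an absorbing unsafe state with reward one. Then $\hat P^\star(\delta)=\delta$, $P^\star(\delta)=T\delta$ and $\hat\lambda^\star=T+1$ for $0<\delta<1$. A substantial improvement must therefore change the cost. Our main theorem shows how much this achieves.

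**Theorem 1.** *There is an absolute constant $K$ with the following property. For any MDP and any $m\ge1$, put*
$$\kappa_m=\min\Big\{1+K\frac{\log^{4/3}(m+1)}{m^{1/3}},\ \ 2+\sqrt{2T},\ \ \lfloor T/2\rfloor+1\Big\}.\tag{6}$$
*For every policy $\pi$ there are a safe surrogate of size $m$ and a policy $\pi'$ such that*
$$V(\pi')\ge V(\pi),\qquad \max_l C_l(\pi')\le\kappa_m\,p(\pi).\tag{7}$$
*Consequently, for every $\delta$,*
$$\max\big\{\hat P^\star(\delta),\,P^\star(\delta/\kappa_m)\big\}\le\tilde P^\star_m(\delta)\le P^\star(\delta).\tag{8}$$

*Proof.* We give one construction for each term of (6). A surrogate of size one can be padded to size $m$ by repetition.

For the last term, take $\pi'=\pi$ and use the cost of [6], [7],
$$\mathbb E\Big[\mathbb 1(S_0\notin\mathcal S_{\rm safe})+\sum_{t<T}\mathbb 1(S_t\in\mathcal S_{\rm safe},\,S_{t+1}\notin\mathcal S_{\rm safe})\Big].\tag{9}$$
The count inside is zero on safe trajectories and lies between $1$ and $\lfloor T/2\rfloor+1$ on all others.

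For the middle term, take $\pi'=\pi$ and use Lemma 1 in Appendix A.

For the first term, let $\pi'$ be given by Theorem 2 below with $k=\max\{1,m-1\}$. Lemma 2 in Appendix A provides a safe surrogate of size $m$ with $\max_lC_l(\pi')=p(\pi')$. Since $m/2\le k\le m$, we may take $K=2K_0$, with $K_0$ as in Theorem 2.

This proves (7). Applying it to every $\pi$ with $p(\pi)\le\delta/\kappa_m$ gives $P^\star(\delta/\kappa_m)\le\tilde P_m^\star(\delta)$. The rest of (8) follows from Definition 1 and the fact that $\hat C$ is a safe surrogate. ∎

Thus the factor $T+1$ in (4) becomes a constant independent of the horizon, the state and action spaces, the rewards and $\delta$. The constant $K$ delivered by our proof is very large, so at practical horizons the operative improvement is $2+\sqrt{2T}$. The first two terms of (6) use costs that depend on $\pi$. They describe what a CMDP can express and do not give an algorithm for (1).

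Passing from $\pi$ to $\pi'$ is necessary. Consider a cycle of $N>T$ states with one unsafe state, a uniform start and actions $\pm1$. The policy that flips a fair coin at every step has risk $O(\sqrt T/N)$. Its state-action marginals are the average of those of the two constant policies, each of which has risk $(T+1)/N$. Every safe surrogate of size one therefore overestimates its risk by a factor $\Omega(\sqrt T)$.

We next state the counterparts of (5).

**Corollary 1.** *Let $\delta>0$.*

*(i) Suppose $\pi$ attains (1), and let $C$ be the surrogate that Theorem 1 gives for $\pi$ and $m=1$. If (2) has value $\tilde P^\star$ and multiplier $\tilde\lambda^\star$ for this cost, then*
$$\tilde P^\star\le P^\star(\delta)\le\tilde P^\star+\tilde\lambda^\star\delta\,\frac{\kappa_1-1}{T+1}.$$

*(ii) If $\hat C$ has multiplier $\hat\lambda^\star$ at level $\delta$, then for every $m$,*
$$\frac1\delta\int_\delta^{2\delta}\big(P^\star(s)-\tilde P_m^\star(s)\big)\,ds\le4\hat\lambda^\star\delta\log\kappa_m.$$

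*Proof.* For (i), apply (3) to the policy $\pi'$ of (7).

For (ii), let $\Gamma(s)=(P^\star(s)-\hat P^\star(\delta))_+$. By (3) and $\hat C\le(T+1)p$, we have $\Gamma(s)\le2\hat\lambda^\star\delta$ for $s\le2\delta$. By (8), the integrand is nonnegative and at most $\Gamma(s)-\Gamma(s/\kappa_m)$. Since $1/\delta\le2/s$, the left side is at most
$$2\int_\delta^{2\delta}\big(\Gamma(s)-\Gamma(s/\kappa_m)\big)\frac{ds}s\le2\int_{2\delta/\kappa_m}^{2\delta}\Gamma(s)\frac{ds}s\le4\hat\lambda^\star\delta\log\kappa_m.\qquad∎$$

Part (i) replaces the numerator $T$ in (5) by a constant. Its multiplier belongs to a different constraint, however, and may be larger than $\hat\lambda^\star$ or fail to exist. Part (ii) uses the multiplier of [1] itself. On average over safety levels, the gap is a vanishing fraction of $\hat\lambda^\star\delta$ as $m$ grows, uniformly in $T$. Section V shows that the averaging cannot be dropped.

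## IV. Safe Policies with Few Randomizations

A finite CMDP with $m$ constraints, if feasible, has an optimal policy that randomizes at no more than $m$ time-state pairs [2]. Theorem 1 can therefore hold only if (1) has good solutions with little randomization. This section constructs them.

**Definition 2.** A policy *has $n$ coins* if it is deterministic except at $n$ time-state pairs $(t_j,z_j)$, with $t_1<\dots<t_n$, at each of which it mixes two actions.

We name the two actions of coin $j$ as $0$ and $1$, so that action $1$ has probability $x_j\in(0,1/2]$. Put
$$\nu_j=\mathbb P(S_{t_j}=z_j),\qquad\alpha_j=\mathbb P(S_{t_j}=z_j,\ G_{t_j}=1).$$
Let $v_j$ be the expected return from $(t_j,z_j)$ under action $1$ minus that under action $0$. Let $u_j^a$ be the probability of an unsafe state after time $t_j$ when action $a$ is taken there. Put $\Delta_j=u_j^1-u_j^0$ and $u_j=u_j^0+x_j\Delta_j$. Writing $p$ for the risk of the policy, we have
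$$0\le\nu_j-\alpha_j\le p,\qquad \alpha_ju_j\le p.\tag{10}$$

For a positive quantity $Z$ that depends on the policy, let $Z^{(i)}$ be its value when $x_i$ is set to zero. The *influence* of coin $i$ on $Z$ is
$$\rho_i(Z)=|Z^{(i)}-Z|/Z.$$

We remove coins by adjusting two of them at a time while keeping the value fixed, in the spirit of pipage rounding [11]. The risk increases by roughly a product of two influences. Influences of order $n^{-1/2}$, the size suggested by a variance bound, would give increments of order $1/n$, which are not summable. The main point of the proof is that some influences are of order $n^{-2/3}$ up to logarithms. This exponent is suggested by coalescing random walks, whose sensitivity to noise is studied in [12].

**Theorem 2.** *There is an absolute constant $K_0$ such that, for every policy $\pi$ and every $k\ge1$, some policy $\pi'$ with at most $k$ coins satisfies*
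$$V(\pi')\ge V(\pi),\qquad p(\pi')\le\Big(1+K_0\frac{\log^{4/3}(k+1)}{k^{1/3}}\Big)p(\pi).$$

*Proof.* By Lemma 3 in Appendix B, we may assume that $\pi$ has at most $T+1$ coins. For $n\ge2$ let
$$\sigma_n=(900\log n/n)^{2/3},\qquad\epsilon_n=\min\{1,4\sigma_n^2\}.$$
We claim that a policy with $n\ge2$ coins and risk $p$ can be replaced by one with fewer coins, the same value, and risk at most $(1+\epsilon_n)p$.

If $\nu_jv_j=0$ for some $j$, the value does not depend on $x_j$. The risk is affine in $x_j$, so that coin can be removed at no loss. We therefore assume $\nu_jv_j\ne0$ for all $j$. If $p=0$ or $\sigma_n\ge1/2$, the claim follows from Lemma 4(a), applied to any two coins. So let $p>0$ and $\sigma_n<1/2$, which implies $n\ge4$.

Suppose some coin $j>1$ has $\alpha_j<p/n^2$ or $\alpha_j>pn^2$. In the second case $u_j<1/n^2$ by (10). In both cases Lemma 4(a), applied to coins $1$ and $j$, increases the risk by at most $p/n^2\le\epsilon_np$.

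Otherwise, (10) gives
$$p/n^2\le\alpha_j\le\nu_j\le2pn^2\quad\text{for all }j>1.$$
Let $g=\lfloor n/4\rfloor\ge n/7$. Among the coins $j>1$ choose $2g$ whose $v_j$ have the same sign, and split them into the first $g$ and the last $g$. We apply Lemma 5 with $M=2pn^2$. For $Z\ge p/n^2$ its bound is at most
$$3+12\log(1+n^5/2)\le63\log n.$$
Hence some coin $j$ among the last $g$ satisfies $\rho_j(p)^{3/2}\le63\log n/g$. For this $j$, some coin $i$ among the first $g$ satisfies
$$\rho_i(\alpha_j)^{3/2}+\rho_i(\nu_j)^{3/2}\le126\log n/g\le\sigma_n^{3/2}.$$
All three influences are at most $\sigma_n$. By Lemma 4(b), a coin can be removed while the risk increases by at most $2\sigma_n^2p/(1-\sigma_n)\le\epsilon_np$. This proves the claim.

Applying the claim until at most $k$ coins remain multiplies the risk by at most $\exp(\sum_{n>k}\epsilon_n)$. The series converges, and its tail is $O(k^{-1/3}\log^{4/3}(k+1))$. ∎

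## V. Limits of Cumulative Constraints

We first show that some loss is necessary for every fixed number of constraints.

**Theorem 3.** *Suppose $P^\star(\delta/\kappa)\le\tilde P^\star_m(\delta)$ holds for all MDPs, horizons and levels $\delta$. Then*
$$\kappa\ge\frac{1-(1-1/m)^m}{1-1/e}\ge1+\frac1{5m}.$$
*In particular, $\kappa\ge e/(e-1)$ for $m=1$.*

*Proof.* The agent starts at a safe hub with probability $\varrho$, and otherwise at a safe absorbing state. At the hub, action $1$ leads to an unsafe state with reward one and action $0$ leads to a safe state. Both states return to the hub, and all other rewards are zero. Let $T=2n-1$, and let $y_l$ be the probability of action $1$ at the $l$th visit to the hub. Then
$$V=\varrho\sum_{l=1}^ny_l,\qquad p=\varrho\Big(1-\prod_{l=1}^n(1-y_l)\Big).$$

Let $\delta<\varrho$. If (2) is feasible, it has an optimal policy with at most $m$ fractional $y_l$ [2]. That policy has risk at most $\delta$, so no $y_l$ equals one. The inequality of arithmetic and geometric means gives
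$$\tilde P_m^\star(\delta)\le\varrho m\big(1-(1-\delta/\varrho)^{1/m}\big).\tag{11}$$
Thus $\tilde P_m^\star(\delta)<\varrho$ whenever $\delta<\varrho(1-(1-1/m)^m)$. On the other hand, $y_l=1/n$ achieves value $\varrho$ with risk $\varrho(1-(1-1/n)^n)$. Letting $n\to\infty$ proves the first inequality. The second follows from
$$(1-1/m)^m\le e^{-1-1/(2m)}\le e^{-1}\big(1-3/(8m)\big).\qquad∎$$

This example supports two earlier remarks. First, as $\delta\uparrow\varrho$ we have $P^\star(\delta)\to n\varrho$, while $\tilde P^\star_m(\delta)\le m\varrho$ and $\hat\lambda^\star=2n$. At a single level the gap can thus be close to $\hat\lambda^\star\delta/2$, so Corollary 1(ii) needs the averaging.

Second, take $\varrho=1$. A policy that remembers past violations earns $n\delta$ at risk $\delta$, whereas $P^\star(\delta)\le-\log(1-\delta)$. State augmentation therefore solves a problem different from (1).

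We now turn to computation. Memoryless policies are known to be hard to optimize under partial observation [13]. For problem (1), the threshold can be located exactly.

**Theorem 4.** *Fix $T\ge2$ and $\kappa\ge1$. Consider the task of computing, for a finite MDP and a level $\delta$ with rational data, a value between $P^\star(\delta/\kappa)$ and $P^\star(\delta)$. This task is solvable in polynomial time if $\kappa\ge\lfloor T/2\rfloor+1$, and is NP-hard otherwise.*

*Proof.* See Appendix C. ∎

A finite CMDP is a linear program. Unless P = NP, no polynomial-time construction of safe surrogates therefore has a better worst-case factor than (9), although Theorem 1 shows that far better surrogates exist.

## VI. Conclusions

In this work, we have shown that cumulative constraints approximate the probabilistic constraint within a risk factor independent of the horizon, without giving the policy memory. The factor $T+1$ of [1] becomes an absolute constant with one constraint and tends to one with more. Among polynomial-time constructions, the optimal factor is $\lfloor T/2\rfloor+1$ unless P = NP. We have not determined the best constant for one constraint. The exact rate also remains open: the excess over one lies between $m^{-1}$ and $m^{-1/3}$, up to constants and logarithms.

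## Appendix

### A. Technical Lemmas for the Proof of Theorem 1

The first lemma builds a cost from the safety critic of a policy. It adapts the square-root bound on the variation of a bounded martingale [14].

**Lemma 1.** *Fix $\pi$. Let $w_t(s)$ be the probability under $\pi$ that one of $S_t,\dots,S_T$ is unsafe, given $S_t=s$, and let $U_t=w_t(S_t)$. Then*
$$C(\pi')=\mathbb E_{\pi'}\Big[U_0^2+\sum_{t<T}(U_{t+1}^2-U_t^2)_+\Big]$$
*is a safe surrogate, and $C(\pi)\le(2+\sqrt{2T})\,p(\pi)$.*

*Proof.* The bracket is at least $\max_tU_t^2$, which equals one on every unsafe trajectory. Hence $C$ is a safe surrogate.

Now work under $\pi$, and write $p=p(\pi)$. We have $\mathbb EU_0=p$ and $\mathbb EU_t^2\le\mathbb EU_t\le p$. The variable
$$X_t=(U_{t+1}-U_t)\,\mathbb 1(S_t\in\mathcal S_{\rm safe})$$
has mean zero given $S_t$. Let $\varphi(u)=2u-u^2$. If $S_t$ is safe, then $\varphi(U_{t+1})=\varphi(U_t)+\varphi'(U_t)X_t-X_t^2$. Otherwise $\varphi(U_{t+1})\le1=\varphi(U_t)$. Taking expectations and summing gives
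$$\sum_{t<T}\mathbb EX_t^2\le\mathbb E\varphi(U_0)=2p-\mathbb EU_0^2.$$
Moreover, $(U_{t+1}^2-U_t^2)_+\le X_t^2+2U_t(X_t)_+$ and $2\mathbb E[U_t(X_t)_+]=\mathbb E[U_t|X_t|]$. By the Cauchy–Schwarz inequality,
$$C(\pi)\le2p+\sum_{t<T}\mathbb E[U_t|X_t|]\le2p+\sqrt{Tp\cdot2p}.\qquad∎$$

**Lemma 2.** *If $\pi^\circ$ has $k$ coins, there is a safe surrogate of size $k+1$ with $\max_lC_l(\pi^\circ)=p(\pi^\circ)$. If $k=1$, size one suffices.*

*Proof.* Let $Q_t(s,a)$ be the probability under $\pi^\circ$ of an unsafe state after time $t$, given $(S_t,A_t)=(s,a)$. Let $\bar Q_t(s)$ be its average under $\pi_t^\circ(\cdot\mid s)$. Replacing the kernels of $\pi^\circ$ by those of another policy $\pi$, in order of time, gives the performance difference identity (cf. [15])
$$p(\pi)-p(\pi^\circ)=\sum_t\mathbb E_\pi\big[G_t\big(Q_t(S_t,A_t)-\bar Q_t(S_t)\big)\big].$$

Let $D(\pi)$ be the expected number of steps at which $A_t$ has probability zero under $\pi_t^\circ(\cdot\mid S_t)$. These steps contribute at most $D(\pi)$ to the sum. The other steps contribute only at the coins of $\pi^\circ$. With $x_j$ and $\Delta_j$ taken from $\pi^\circ$, we obtain
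$$p(\pi)\le p(\pi^\circ)+D(\pi)+\sum_{j=1}^k\alpha_j(\pi)\Delta_j\zeta_j,\tag{12}$$
where $\zeta_j=(1-x_j)\pi_{t_j}(1\mid z_j)-x_j\pi_{t_j}(0\mid z_j)\in[-1,1]$.

Both $D$ and $F_j(\pi)=\nu_j(\pi)\zeta_j$ are cumulative costs that vanish at $\pi^\circ$. Put $F_0=0$. The sum in (12) is at most
$$\sum_j|F_j|=2\sum_j(F_j)_+-\sum_jF_j\le\max_{0\le l\le k}\Big(2kF_l-\sum_jF_j\Big).$$
So the costs $p(\pi^\circ)+D+2kF_l-\sum_jF_j$, $l=0,\dots,k$, form the required surrogate.

If $k=1$, let $\gamma=\alpha_1(\pi^\circ)/\nu_1(\pi^\circ)$, with $0/0=0$. The variable $\mathbb 1(S_{t_1}=z_1)(G_{t_1}-\gamma)$ has mean zero under $\pi^\circ$ and takes values in an interval of length one. Since $\pi^\circ$ is deterministic before $t_1$, the histories up to $S_{t_1}$ under $\pi$ and $\pi^\circ$ can be coupled to differ with probability at most $D(\pi)$. Therefore
$$|\alpha_1(\pi)-\gamma\nu_1(\pi)|\le D(\pi).$$
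By (12), the single cost $p(\pi^\circ)+2D+\gamma\Delta_1F_1$ is a safe surrogate. ∎

### B. Technical Lemmas for the Proof of Theorem 2

We start with a purification argument of a classical kind [16].

**Lemma 3.** *Every policy can be replaced by one with at most $T+1$ coins, the same value, and no larger risk.*

*Proof.* We modify one kernel $\pi_t$ at a time, keeping the others fixed. Write $\pi_t(\cdot\mid s)$ as the law of $f(s,U)$, with $f$ measurable and $U$ uniform. The pair $(V,p)$ is the mean of the pairs obtained from the deterministic rules $f(\cdot,u)$. A mean in $\mathbb R^2$ lies in the convex hull of the values, so by Carathéodory's theorem it lies in a triangle spanned by three such pairs. Decrease $p$ at fixed $V$ until a side of the triangle is reached. This gives a mixture of two deterministic rules $f_0,f_1$.

Now consider all kernels that play $f_1(s)$ with probability $x(s)$ and $f_0(s)$ otherwise. Let $\nu$ be the law of $S_t$. Both $V$ and $p$ are affine and weak-* continuous in $x\in L^\infty(\nu)$. The functions $0\le x\le1$ with the given value form a nonempty, convex, weak-* compact set. So $p$ attains its minimum over this set at an extreme point $x$.

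Suppose $\{0<x<1\}$ contains two disjoint sets of positive measure. After shrinking them, $x$ is bounded away from $0$ and $1$ on both. A nonzero combination of their indicators leaves $V$ unchanged, and a small multiple of it can be added to or subtracted from $x$. This contradicts extremality. Hence $\{0<x<1\}$ is null or an atom of $\nu$. After a change on a null set, it contains at most one state. ∎

The next lemma bounds the price of removing one coin.

**Lemma 4.** *Let $i<j$ be coins with $\nu_iv_i\ne0$ and $\nu_jv_j\ne0$. There is a policy with fewer coins, the same value, and risk at most $p+I$, where:*

*(a) $I\le\min\{\alpha_j,\ pu_j\}$;*

*(b) if $p>0$, $\alpha_j>0$, $v_iv_j>0$ and $\rho_i(\nu_j)<1$, then*
$$I\le p\,\rho_j(p)\,\frac{\rho_i(\alpha_j)+\rho_i(\nu_j)}{1-\rho_i(\nu_j)}.$$

*Proof.* Replace $(x_i,x_j)$ by $(y,\xi)$. The quantities $\nu_j,\alpha_j$ become affine functions $\nu(y),\alpha(y)$, while $v_j$ and $\Delta_j$ do not change. Thus
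$$V(y,\xi)=V+(y-x_i)\nu_iv_i+\nu(y)(\xi-x_j)v_j,$$
$$p(y,\xi)=p+(y-x_i)\alpha_i\Delta_i+\alpha(y)(\xi-x_j)\Delta_j.$$
The value is preserved when $\nu(y)\xi=f(y)$, where
$$f(y)=\nu(y)x_j-(y-x_i)\nu_iv_i/v_j.$$

The set $J=\{y\in[0,1]:0\le f(y)\le\nu(y)\}$ is a closed interval with $x_i$ in its interior. On $J$ put $\xi(y)=f(y)/\nu(y)$, with $0/0=0$. At each endpoint of $J$, either $y$ or $\xi(y)$ belongs to $\{0,1\}$, so a coin disappears.

Let $Y$ be a random endpoint with mean $x_i$, and let $\Xi=\xi(Y)$. Since $f$ is affine,
$$\mathbb E[\nu(Y)\Xi]=\nu_jx_j.\tag{13}$$
One of the two endpoints has risk at most $p+I$, where
$$I=\mathbb E\,p(Y,\Xi)-p=\Delta_j\big(\mathbb E[\alpha(Y)\Xi]-\alpha_jx_j\big).\tag{14}$$

For (a), both terms in the parentheses lie in $[0,\alpha_j]$, so $I\le\alpha_j$. Next let $\beta(y)=\nu(y)-\alpha(y)\ge0$. By (13), (14) and (10),
$$I=\beta(x_i)u_j-\mathbb E\big[\beta(Y)(u_j^0+\Xi\Delta_j)\big]\le\beta(x_i)u_j\le pu_j.$$

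For (b), the affine function $d(y)=\alpha(y)-\alpha_j\nu(y)/\nu_j$ vanishes at $x_i$. So $d(y)=d(0)(1-y/x_i)$, and (13) and (14) give
$$I=\Delta_j\,d(0)\,\theta,\qquad\theta=\mathbb E[(1-Y/x_i)\Xi].$$
On $J$ we have $\nu(y)(\xi(y)-x_j)=(x_i-y)\nu_iv_i/v_j$. Because $v_iv_j>0$, the differences $\xi(y)-x_j$ and $x_i-y$ have the same sign. Therefore
$$\theta=\mathbb E[(1-Y/x_i)(\Xi-x_j)]\ge0.$$
Also, $(1-y/x_i)\nu(0)=\nu(y)-(y/x_i)\nu_j\le\nu(y)$. With (13), this yields
$$\theta\le\frac{\nu_jx_j}{\nu(0)}\le\frac{x_j}{1-\rho_i(\nu_j)}.$$
Finally, $|d(0)|\le\alpha_j(\rho_i(\alpha_j)+\rho_i(\nu_j))$ and $\alpha_jx_j|\Delta_j|=p\rho_j(p)$. Multiplying these bounds proves (b). ∎

The last lemma supplies the small influences. It uses the fact that a coin sits at a single state, so that it splits an atom in the distribution of a martingale.

**Lemma 5.** *Let $\mathcal I$ be a set of $g$ coins with $\nu_i\le M$ for all $i\in\mathcal I$. Let $Z>0$ be $p$, or $\nu_j$ or $\alpha_j$ for a coin $j$ later than all coins of $\mathcal I$. Then*
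$$\sum_{i\in\mathcal I}\rho_i(Z)^{3/2}\le3+12\log(1+gM/Z).$$

*Proof.* Write $Z=\mathbb P(B)$ for the corresponding event $B$. Reveal $S_0,A_0,S_1,\dots$ one at a time. The conditional probabilities of $B$ form a martingale with values in $[0,1]$ and mean $Z$.

Fix $i\in\mathcal I$. Let $E_i=\{S_{t_i}=z_i\}$ if $Z$ is $\nu_j$, and $E_i=\{S_{t_i}=z_i,\,G_{t_i}=1\}$ in the other two cases. Put $b_i=\mathbb P(E_i)\le M$. Coins with $b_i=0$ have no influence and can be ignored.

Let $N$ and $N'$ be the martingale just before and just after $A_{t_i}$ is revealed. Outside $E_i$ we have $N'=N$, because the action is deterministic or $B$ is already decided. On $E_i$, the Markov property makes $N$ a constant $w_i$, and $N'$ equals a constant $w_i^a$ after action $a$. Put
$$h_i=\mathbb E(N'-N)_+=\mathbb E(N-N')_+\le b_iw_i.$$
Then $h_i=b_i(1-x_i)|w_i^0-w_i|$, while $Z\rho_i(Z)=b_i|w_i^0-w_i|$. Hence
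$$\rho_i(Z)\le2h_i/Z.\tag{15}$$

Let $\omega=Z/(gM)$ and $L=\log(1+1/\omega)$. Coins with $w_i<\omega$ have $h_i/Z\le1/g$, so together they contribute at most one to $\sum_i(h_i/Z)^{3/2}$. Below, $\sum'$ runs over the coins with $w_i\ge\omega$ and $h_i>0$.

We track the potential function of the martingale, as in [17], and its concave conjugate:
$$\Phi_N(y)=\mathbb E(N-y)_+,\qquad\Psi_N(q)=\inf_{y\ge0}\{qy+\Phi_N(y)\}\qquad(y,q\ge0).$$
Both take values in $[0,Z]$. By Jensen's inequality, both are pointwise nondecreasing along the martingale.

*Growth of $\Phi$.* For $w_i-h_i/b_i\le y\le w_i$,
$$\Phi_{N'}(y)-\Phi_N(y)=\mathbb E[(y-N')_+;E_i]\ge h_i-b_i(w_i-y).$$
This interval lies in $[0,1]$, and $y+\omega\le2w_i$ on it. So coin $i$ increases $\int_0^1\Phi(y)\,dy/(y+\omega)$ by at least $h_i^2/(4b_iw_i)$. The integral stays in $[0,ZL]$, and therefore
$$\sum{}'\ \frac{h_i^2}{b_iw_i}\le4ZL.\tag{16}$$

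*Growth of $\Psi$.* Let $H=\{N>w_i\}$, which is disjoint from $E_i$. Let $q=\mathbb P(H)+s$ with $0\le s\le b_i$. Taking $y=w_i$ gives
$$\Psi_N(q)\le\mathbb E[N;H]+sw_i.$$
Choose a variable $0\le W\le1$ that equals one on $H$, vanishes outside $H\cup E_i$, and satisfies $\mathbb E[W;E_i]=s$, filling $\{N'>N\}$ before the rest of $E_i$. Since $N'W\le yW+(N'-y)_+$ for every $y$,
$$\Psi_{N'}(q)\ge\mathbb E[N'W]=\mathbb E[N;H]+sw_i+\tau(s).$$
Here $\tau(s)=\mathbb E[(N'-N)W]$ rises linearly from $0$ to $h_i$ and then falls linearly to $0$ at $s=b_i$. Its integral is $b_ih_i/2$.

Markov's inequality gives $q\le\mathbb P(N\ge w_i)\le Z/w_i$. Thus $q\le Z/\omega$ and $q+Z\le2Z/w_i$. So coin $i$ increases $\int_0^{Z/\omega}\Psi(q)\,dq/(q+Z)$ by at least $b_iw_ih_i/(4Z)$. This integral also stays in $[0,ZL]$, and therefore
$$\sum{}'\ b_iw_ih_i\le4Z^2L.\tag{17}$$

By the Cauchy–Schwarz inequality, (16) and (17) give $\sum' h_i^{3/2}\le4Z^{3/2}L$. With (15), we conclude that $\sum_i\rho_i(Z)^{3/2}\le2^{3/2}(1+4L)\le3+12L$. ∎

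### C. Proof of Theorem 4

Let $h=\lfloor T/2\rfloor+1$. If $\kappa\ge h$, it suffices to solve the linear program of the CMDP with cost (9).

Let $\kappa<h$. By increasing $\kappa$, we may assume it is rational. Choose a rational $\eta\in(0,1)$ with $\kappa(1+\eta)/(1-\eta)<h$.

We use the hardness of Label Cover [18]–[20] in the following form. An instance consists of a biregular bipartite graph with sides $X,Y$ and a map $\phi_e:[R]\to[R]$ for each edge $e$. A labeling $\ell:X\cup Y\to[R]$ satisfies $e=(x,y)$ if $\phi_e(\ell(x))=\ell(y)$. For every $\eta>0$ there is a constant $R\ge2$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\eta$.

Put $\delta_0=\eta/(4Rh)$. The MDP has states $X\cup Y\cup(Y\times[R])$ and actions $[R]$. States in $X$ are unsafe and have reward one. All others are safe and have reward zero. The start is uniform on $X$ with probability $\delta_0$, and uniform on $Y$ otherwise. The transitions are as follows.

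- At $x\in X$, action $a$ picks a uniform edge $e=(x,y)$ and moves to $(y,\phi_e(a))$.
- At $y\in Y$, action $a$ moves to $(y,b)$ with $b$ uniform in $[R]\setminus\{a\}$.
- At $(y,b)$, action $1$ moves to a uniform state of $X$. Every other action moves to a uniform state of $Y$.

Suppose $\ell$ satisfies all edges. Play $\ell$ on $X\cup Y$, and at $(y,b)$ play action $1$ exactly when $b=\ell(y)$. Trajectories that start in $X$ visit it at all $h$ even times, and the others never visit it. Hence $P^\star(\delta_0)\ge h\delta_0$.

Now suppose no labeling satisfies more than a fraction $\eta$, and take any policy with risk $p\le\kappa\delta_0$. Then $4Rp\le\eta$ and $p\le1/2$. Let $q_t=\mathbb P(S_t\in X)$, and let $f_t$ be the probability that the first violation occurs at time $t$.

Fix an even $t\le T-2$, and let $\ell(y)$ be a most likely action at $(t,y)$. Given its side of the graph, $S_t$ is uniform and independent of the earlier states. Call an arrival at time $t+1$ *clean* if no violation has occurred. The probability of a clean arrival at $(y,b)$ is
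$$c(y,b)=\frac{\mathbb P(G_t=1)}{|Y|}\cdot\frac{1-\pi_t(b\mid y)}{R-1}.$$
We bound the arrivals that are not clean in three groups.

- If $b\ne\ell(y)$, then $\pi_t(b\mid y)\le1/2$, so $c(y,b)\ge1/(4R|Y|)$. By biregularity, arrivals at $(y,b)$ that are not clean have probability at most $p/|Y|\le\eta\,c(y,b)$.
- If $b=\ell(y)$, those coming from $Y$ have probability at most $2p\,c(y,b)\le\eta\,c(y,b)$.
- Arrivals from $X$ at the states $(y,\ell(y))$ have total probability at most $\eta q_t$. Indeed, the kernel $\pi_t$ on $X$ is a mixture of labelings, each of which satisfies at most a fraction $\eta$ of the edges together with $\ell$.

The policy treats all arrivals at a state alike, and a clean arrival that moves to $X$ is a first violation. Therefore
$$q_{t+2}\le(1+\eta)f_{t+2}+\eta q_t.$$
Summing over even times and using $q_0=f_0$ gives $(1-\eta)V\le(1+\eta)p$. Hence $P^\star(\kappa\delta_0)<h\delta_0$.

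At the level $\delta=\kappa\delta_0$, any value between $P^\star(\delta/\kappa)$ and $P^\star(\delta)$ thus distinguishes the two cases. ∎
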